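\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[total={6.4in,8.6in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pto}{\stackrel{p}{\to}}

\begin{document}

\title{\bf Inference for Foresighted Online Policies with Interference: A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a contextual bandit with interference, each action affects later rewards as well as later decisions, so the data are dependent in two ways. Xiang, Wang and Cai introduced the FRONT policy for this setting. Their main inferential theorem states that its least squares estimator is asymptotically normal and that the sandwich variance estimator is consistent. We give a short proof that handles both kinds of dependence at once. We run FRONT and its limiting policy on the same random numbers and show that they rarely disagree. This fact yields the convergence of the interference term and reduces the theorem to the law of large numbers and the central limit theorem for i.i.d.\ vectors. No concentration inequality or martingale limit theorem is needed, and the noise need only have finite variance. We also obtain an i.i.d.\ linear representation of the estimator, give short proofs of the regret bounds with and without inference, and spell out the conditions left implicit in the original statement.
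\end{abstract}

\section{Introduction}
\label{sec:intro}

Contextual bandits assign actions to individuals as they arrive and learn from the resulting rewards. When a price or a health message also affects those who arrive later, there is \emph{interference}, and a good policy has to account for it. \citet{xwc}, henceforth XWC, model this effect through a weighted sum $\kappa_t$ of past actions and propose the foresighted online policy with interference (FRONT). Their central result, Theorem~7, gives the asymptotic normality of the online estimator and a consistent estimator of its variance. Their Theorems~2, 4 and~5 prepare this result, and their sharper regret bound rests on it.

Inference for bandit data usually proceeds by showing that the design stabilizes and then applying a martingale central limit theorem \citep{laiwei}. \citet{chen} carry this out for the $\epsilon$-Greedy policy, \citet{xu} study interference within a round, and recent work treats misspecified and path-dependent rewards \citep{guoxu,guoheli}. The proof in XWC, which is the only one we know of their theorem, follows this route. It obtains consistency from an exponential tail bound, and the convergence of $\kappa_t$ from an analysis of the cross moments $\E(a_ia_j)$ of adaptive actions. It then checks a conditional Lindeberg condition, computes the limiting conditional variance, and invokes a martingale law of large numbers twice. Quoting a more general martingale theorem would still leave the stabilization of the design to be proved.

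On the side of experimental design, an adaptive experiment is often compared with a non-adaptive one driven by the same uniform random variables. This device appears in \citet{hahn} and \citet{liowen} for experiments run in batches. Closest to our argument, \citet{kato} use it in a fully sequential experiment and control the difference of two scores by Chebyshev's inequality. We borrow the device from these works, which have no interference. Our observation is that the same comparison also removes the dependence caused by interference.

Our \underline{contributions} are threefold. First, we give a \textbf{short, self-contained proof of Theorem~7 of XWC}. One quantity, the probability that FRONT disagrees with its limiting policy, controls $\kappa_t$, the score, the Gram matrix and the sandwich estimator. We allow signed weights, vanishing or persistent exploration, and action-dependent noise, as XWC do. We replace subgaussian noise by finite variance, and we add an i.i.d.\ linear representation to the conclusion.

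Second, we derive the \textbf{regret bounds with and without inference} from the same second-moment inequality that gives consistency. Without inference, this improves the exponents in XWC.

Third, we \textbf{make the statement precise}. The original proof relies on three conditions that its statement does not fully list: ties have probability zero, the limiting Gram matrix is invertible, and force pulls are negligible. Two constants also need correction. Section~\ref{sec:compare} accounts for each of these points and shows that the first two conditions cannot be dropped.

Section~\ref{sec:setup} recalls the model and the policy, Section~\ref{sec:coupling} constructs the coupling, and Section~\ref{sec:theory} states the results. Section~\ref{sec:dis} discusses the hypotheses and an open problem. The proofs are in the Appendix, where Sections~\ref{app:moment}--\ref{app:main} form the entire proof of the main theorem.

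\section{Problem Formulation}
\label{sec:setup}

This section fixes the model and the policy, both of which are due to XWC. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{Framework}

The contexts $\bx_1,\bx_2,\dots$ are i.i.d.\ copies of $\bx\sim\mathcal P_X$, and the actions are $a_t\in\{0,1\}$. For known real weights $w_{ts}$, the \emph{interference action} is $\kappa_t=\sum_{s<t}w_{ts}a_s$. Given a feature map $\phi$ with values in $\mathbb R^{d_1}$, put $d=2d_1+1$ and
\[
\bz(\bx,a,\kappa)=\big((1-a)\phi(\bx)^\top,\ a\phi(\bx)^\top,\ \kappa\big)^\top\in\mathbb R^d .
\]
The reward is
\[
y_t=\bz_t^\top\bth+e_t,\qquad \bz_t=\bz(\bx_t,a_t,\kappa_t),\qquad \bth=(\bbe_0^\top,\bbe_1^\top,\gamma)^\top .
\]
Given everything that precedes $y_t$, and given $a_t=i$, the noise $e_t$ has a fixed law $\mathcal P_{e_i}$ with mean zero and variance $\sigma_i^2\le\sigma^2<\infty$.

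\subsection{The FRONT Policy}

Let $\zeta_t=\sum_{s>t}w_{st}$ be the total weight of action $t$ in later rewards. The long-run gain from choosing action $1$ at time $t$, and the optimal action, are
\[
\Delta_t(\bx)=\phi(\bx)^\top(\bbe_1-\bbe_0)+\zeta_t\gamma,\qquad a_t^\ast=\I\{\Delta_t(\bx_t)\ge0\}.
\]
Write $V_t=\sum_{s\le t}\bz_s\bz_s^\top$. The online estimator is $\widehat\bth_t=V_t^{-1}\sum_{s\le t}\bz_sy_s$, with any fixed value when $V_t$ is singular, and its error is $\delta_t=\|\widehat\bth_t-\bth\|$. Let $\widehat\Delta_t$ be $\Delta_t$ with $\widehat\bth_{t-1}$ in place of $\bth$. For deterministic exploration rates $\epsilon_t\in(0,1]$, FRONT proposes an action $\tilde a_t$ that equals $1$ with probability
\[
\widehat\pi_t(\bx_t)=(1-\epsilon_t)\,\I\{\widehat\Delta_t(\bx_t)\ge0\}+\epsilon_t/2 .
\]
It plays $a_t=\tilde a_t$ except on a set $\cF$ of warm-up times and \emph{force pulls}, and we write $\cF_t=\cF\cap[1,t]$. Whether $t\in\cF$, and which action is then played, may depend in any way on the past, on $\bx_t$ and on $\tilde a_t$.

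\section{The Proposed Method: Coupling}
\label{sec:coupling}

We construct FRONT and an i.i.d.\ experiment on one probability space. Take mutually independent variables
\[
\bx_t\sim\mathcal P_X,\qquad U_t\sim\mathrm{Uniform}(0,1),\qquad e_t^{(0)}\sim\mathcal P_{e_0},\qquad e_t^{(1)}\sim\mathcal P_{e_1}\qquad(t\ge1),
\]
and let $\cH_t$ be the $\sigma$-field generated by those with index at most $t$. Setting $\tilde a_t=\I\{U_t\le\widehat\pi_t(\bx_t)\}$ and $e_t=e_t^{(a_t)}$ reproduces the law of the process in Section~\ref{sec:setup}.

Suppose that $\epsilon_t\to\epsilon_\infty$ and $\zeta_t\to\zeta_\infty$, so that $\Delta_\infty$ is also defined. For $1\le t\le\infty$ let $\pi_t(\bx)=(1-\epsilon_\infty)\I\{\Delta_t(\bx)\ge0\}+\epsilon_\infty/2$. Using the same $U_t$, define
\begin{equation}
\label{eq:oracle}
\bar a_t=\I\{U_t\le\pi_t(\bx_t)\},\qquad a_t^\circ=\I\{U_t\le\pi_\infty(\bx_t)\}.
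\end{equation}
The $\bar a_t$ are independent, and the $a_t^\circ$ are i.i.d. Finally, freeze the interference action at the constant $\kappa_\infty$ given in Equation~\eqref{eq:kappa} below, and set
\[
\bz_t^\circ=\bz(\bx_t,a_t^\circ,\kappa_\infty),\qquad \bu_t^\circ=\bz_t^\circ e_t^{(a_t^\circ)},\qquad \bu_t=\bz_te_t .
\]
The pairs $(\bz_t^\circ,\bu_t^\circ)$ are \textbf{i.i.d.}

All actions and regressors at time $t$ are determined by $(\cH_{t-1},\bx_t,U_t)$, which is independent of the two noise variables at time $t$. Hence $\E(\bu_t\mid\cH_{t-1})=\E(\bu_t^\circ\mid\cH_{t-1})=\bm 0$. Cross terms therefore vanish, and
\begin{equation}
\label{eq:orth}
\E\Big\|\sum_{s\le t}\bv_s\Big\|^2=\sum_{s\le t}\E\|\bv_s\|^2\qquad\text{for }\bv_s=\bu_s\text{ and for }\bv_s=\bu_s-\bu_s^\circ .
\end{equation}
This identity is the only martingale fact used for the main theorem.

\section{Theory}
\label{sec:theory}

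We treat consistency in Section~\ref{sec:consistency}, inference in Section~\ref{sec:infer}, and regret in Section~\ref{sec:regret}.

\subsection{Consistency of Estimated Parameters}
\label{sec:consistency}

\begin{assumption}[Boundedness]
\label{ass:bound}
There is a constant $L$ with $\|\phi(\bx)\|_\infty\le L$ and $\sum_{s<t}|w_{ts}|\le L$ for all $t$. In particular, $\|\bz_t\|\le B:=L\sqrt d$.
\end{assumption}

\begin{assumption}[Clipping]
\label{ass:clip}
We have $t\epsilon_t^2\to\infty$, and there is a constant $C>0$ such that, almost surely, $\lambda_{\min}(V_t)>Ct\epsilon_t$ for all sufficiently large $t$.
\end{assumption}

Both assumptions follow from those of Corollary~3 of XWC. There clipping is imposed at every $t\ge1$. We impose it only eventually, since $V_t$ is singular for $t<d$.

\begin{lemma}[Second-moment bound]
\label{lem:moment}
Under Assumption~\ref{ass:bound}, for all $t\ge1$ and $b>0$,
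\begin{equation}
\label{eq:moment}
\E\big[\delta_t^2\,\I\{\lambda_{\min}(V_t)\ge b\}\big]\le B^2\sigma^2t/b^2 .
\end{equation}
If Assumption~\ref{ass:clip} also holds, then $\delta_t\pto0$.
\end{lemma}

\subsection{Statistical Inference}
\label{sec:infer}

\subsubsection{Convergence of $\kappa_t$}

The next assumption collects the conditions on the weights and exploration rates from Theorems~4, 5 and~7 of XWC.

\begin{assumption}[Stability]
\label{ass:stable}
As $t\to\infty$, we have $\epsilon_t\to\epsilon_\infty$, $\zeta_t\to\zeta_\infty\in\mathbb R$, $w_{ts}\to0$ for each fixed $s$, and
\[
\sum_{s<t}w_{ts}\,\E a_s^\ast\to\kappa_\infty^\ast,\qquad \sum_{s<t}w_{ts}^2\Var(a_s^\ast)\to0 .
\]
If $\epsilon_\infty>0$, then also $\sum_{s<t}w_{ts}^2\to0$ and $\sum_{s<t}w_{ts}\to r$ for some $r\in\mathbb R$.
\end{assumption}

Define
\begin{equation}
\label{eq:kappa}
\kappa_\infty=(1-\epsilon_\infty)\kappa_\infty^\ast+r\epsilon_\infty/2,
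\end{equation}
where the last term is zero if $\epsilon_\infty=0$. The formula in XWC is the case $r=1$.

\begin{assumption}[Ties and force pulls]
\label{ass:reg}
(a) $\Pr\{\Delta_\infty(\bx)=0\}=0$. (b) $|\cF_t|/t\pto0$ and $\sum_{s\in\cF_{t-1}}|w_{ts}|\pto0$.
\end{assumption}

\begin{proposition}[Agreement of actions and convergence of $\kappa_t$]
\label{prop:agree}
Under Assumptions~\ref{ass:bound}--\ref{ass:reg},
\[
m_t:=\Pr(\tilde a_t,\ \bar a_t,\ a_t^\circ\text{ are not all equal})\to0\qquad\text{and}\qquad \E(\kappa_t-\kappa_\infty)^2\to0 .
\]
\end{proposition}

The second conclusion follows from the first because $\kappa_t$ is linear in the actions. We never need the joint law of two adaptive actions.

\subsubsection{Asymptotic Normality}

Let $p_1=\pi_\infty$ and $p_0=1-\pi_\infty$, and define
\[
G_i=\E\big[p_i(\bx)\,\bz(\bx,i,\kappa_\infty)\bz(\bx,i,\kappa_\infty)^\top\big],\qquad G=G_0+G_1,\qquad \Omega=\sigma_0^2G_0+\sigma_1^2G_1 .
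\]
In the notation of XWC, the blocks of $G_i$ in the coordinates $(\bbe_i,\gamma)$ are
\[
\Sigma_{11}^i=\E[p_i(\bx)\phi(\bx)\phi(\bx)^\top],\qquad \Sigma_{12}^i=\kappa_\infty\E[p_i(\bx)\phi(\bx)],\qquad \Sigma_{22}^i=\kappa_\infty^2\,\E p_i(\bx).
\]
By construction, $G=\E[\bz_1^\circ\bz_1^{\circ\top}]$ and $\Omega=\E[\bu_1^\circ\bu_1^{\circ\top}]$.

\begin{theorem}[Asymptotic normality]
\label{thm:main}
Let Assumptions~\ref{ass:bound}--\ref{ass:reg} hold. If $\epsilon_\infty=0$, suppose that $G$ is invertible; if $\epsilon_\infty>0$, this is automatic. Then $V_t/t\pto G$ and
\[
\sqrt t\,(\widehat\bth_t-\bth)=G^{-1}\frac1{\sqrt t}\sum_{s\le t}\bu_s^\circ+o_p(1)\ \stackrel{D}{\longrightarrow}\ \mathcal N_d(\bm0,S),\qquad S=G^{-1}\Omega G^{-1}.
\]
Moreover, with $\widehat e_s=y_s-\bz_s^\top\widehat\bth_t$,
\[
\widehat S_t:=\Big(\frac{V_t}t\Big)^{-1}\Big(\frac1t\sum_{s\le t}\bz_s\bz_s^\top\widehat e_s^{\,2}\Big)\Big(\frac{V_t}t\Big)^{-1}\pto S .
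\]
\end{theorem}

The representation explains the form of $S$: it is the usual sandwich covariance of least squares in the i.i.d.\ experiment of Section~\ref{sec:coupling}.

\subsection{Regret Analysis}
\label{sec:regret}

Let $\Delta_{t,T}$ be $\Delta_t$ with $\sum_{s=t+1}^Tw_{st}$ in place of $\zeta_t$. The two regrets analyzed by XWC are
\begin{align*}
R_1(T)&=\sum_{t\le T}\E\big[\,|\Delta_{t,T}(\bx_t)|\,\I\{a_t\ne a_t^\ast\}\mid\cH_{t-1}\big],\\
R_2(T)&=\sum_{t\le T}\E\big[\,|\Delta_t(\bx_t)|\,\I\{a_t\ne a_t^\ast\}\mid\cH_{t-1}\big].
\end{align*}
The first counts the effects of wrong actions that are felt by time $T$, and the second includes their later effects. As in the original proofs, each expectation holds the current estimate fixed, so both regrets are random.

\begin{assumption}[Margin]
\label{ass:margin}
There is a constant $M$ with $\Pr\{0<|\Delta_t(\bx)|<l\}\le Ml$ for all $t$ and all $l>0$. The sums $\sum_{s=t+1}^Tw_{st}$ are bounded uniformly in $t$ and $T$. For statements about $R_1$, also $\Pr\{\Delta_t(\bx)=0\}=0$ for all $t$.
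\end{assumption}

The first condition is Assumption~4.3 of XWC. Their Appendix~B.7 uses the other two, since it bounds these sums by a constant and omits the event $\Delta_t(\bx)=0$.

\subsubsection{With Inference}

\begin{theorem}[Regret bound]
\label{thm:regret}
Under the conditions of Theorem~\ref{thm:main} and Assumption~\ref{ass:margin},
\[
R_1(T)=\mathcal O_p\Big(\sum_{t\le T}\epsilon_t+T^{3/4}+|\cF_T|\Big),\qquad R_2(T)=\mathcal O_p\Big(\sum_{t\le T}\epsilon_t+|\cF_T|\Big).
\]
\end{theorem}

These are the bounds of Theorem~8 of XWC. Our proof uses the convergence of $V_t/t$ at just two times and does not use normality.

\subsubsection{Without Inference}

\begin{theorem}[Regret bound without inference]
\label{thm:regretN}
Let $A_T=\sum_{t\le T}\min\{1,(t\epsilon_t^2)^{-1}\}$. Under Assumptions~\ref{ass:bound}, \ref{ass:clip} and~\ref{ass:margin},
\[
R_1(T)=\mathcal O_p\Big(\sum_{t\le T}\epsilon_t+\sqrt{TA_T}+|\cF_T|\Big),\qquad R_2(T)=\mathcal O_p\Big(\sum_{t\le T}\epsilon_t+A_T+|\cF_T|\Big).
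\]
If $\epsilon_T/\epsilon_t$ is bounded over all $t\le T$, then $A_T=\mathcal O(T^{1/4}\epsilon_T^{-3/2})$ and $\sqrt{TA_T}=o(T^{3/4}\epsilon_T^{-1/2})$.
\end{theorem}

The last sentence gives the bounds of Theorem~9 of XWC for every eventually non-increasing schedule, including the polynomial ones treated in their proof. For $\epsilon_t=t^{-\alpha}$ with $0<\alpha<1/2$, we have $A_T=\mathcal O(T^{2\alpha})$. Apart from force pulls, $\alpha=1/4$ gives $R_1(T)=\mathcal O_p(T^{3/4})$, and $\alpha=1/3$ gives $R_2(T)=\mathcal O_p(T^{2/3})$. The corresponding exponents in XWC are $5/6$ and $7/10$. We do not claim that ours are optimal.

\section{Discussions}
\label{sec:dis}

\subsection{Comparison with the Original Statement}
\label{sec:compare}

Besides weakening the noise and clipping conditions, Theorem~\ref{thm:main} departs from the printed Theorem~7 of XWC in four places.

First, \emph{ties}. The original proof applies the continuous mapping theorem to the probability of choosing action $1$, viewed as a function of the parameters. Assumption~\ref{ass:reg}(a) supplies the continuity. Without it the conclusion is false, as Appendix~\ref{app:ties} shows. \citet{zhang} identified this kind of failure for batched bandits with no unique optimal arm.

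Second, \emph{invertibility}. When $\epsilon_\infty=0$, our $G$ is the matrix that XWC invert to define $S$, so their statement presupposes that it is invertible. Their condition $\kappa_\infty\ne0$ is necessary for this but not sufficient. If $\bv^\top\phi(\bx)\equiv1$ for some $\bv$, then $(\kappa_\infty\bv^\top,\kappa_\infty\bv^\top,-1)\,\bz_1^\circ=0$, so $G$ is singular and $S$ is undefined.

Third, \emph{force pulls}. The original proofs treat every action as $\epsilon$-Greedy. Their printed condition, $\sum_{s\in\cF_{t-1}}w_{ts}a_s\to0$, does not restrict forced zeros, and we express the intended negligibility by Assumption~\ref{ass:reg}(b). This holds whenever $\cF$ is finite. The trigger in their Algorithm~1 is written as the negation of the clipping inequality, so on that reading $\cF$ is finite and (b) is automatic. If the trigger is instead evaluated at the proposed action, $\cF$ is still finite whenever the trigger uses a constant smaller than $C$. Indeed, replacing one summand of $V_t$ moves $\lambda_{\min}(V_t)$ by at most $B^2=o(t\epsilon_t)$. In other cases (b) is a hypothesis, and it permits infinitely many force pulls.

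Fourth, \emph{two constants}, which matter only when $\epsilon_\infty>0$. The factor $1-\epsilon_\infty/2$ in their $\Sigma_{22}^i$ should be $1-\epsilon_\infty$, since $\Sigma_{22}^0+\Sigma_{22}^1$ must equal $\kappa_\infty^2$. Also, the computation in Appendix~\ref{app:agree} shows that their value of $\kappa_\infty$ is correct only if $\sum_{s<t}w_{ts}\to1$. Equation~\eqref{eq:kappa} allows any limit $r$.

\subsection{Conclusions and Future Work}

Once the estimator is consistent, FRONT rarely differs from a policy that does not learn, and inference follows from the i.i.d.\ theory. The main case left open is singular $G$. It includes every feature map with an intercept, such as the one in the simulations of XWC. Theorem~\ref{thm:regretN} does not require invertibility, but neither their normality theorem nor ours covers this case. There $\gamma$ is identified only through the vanishing fluctuations of $\kappa_t$, so a coupling would have to retain those fluctuations.

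\appendix
\numberwithin{equation}{section}

\section{Proof of Main Results}

\subsection{Lemma~\ref{lem:moment} (Second-moment bound)}
\label{app:moment}

\begin{proof}
If $\lambda_{\min}(V_t)\ge b$, then $\widehat\bth_t-\bth=V_t^{-1}\sum_{s\le t}\bu_s$, so $\delta_t\le\|\sum_{s\le t}\bu_s\|/b$. Since $\E\|\bu_s\|^2\le B^2\sigma^2$, Equation~\eqref{eq:orth} gives \eqref{eq:moment}. Taking $b=Ct\epsilon_t$, we get for every $h>0$
\[
\Pr(\delta_t>h)\le\Pr\{\lambda_{\min}(V_t)<Ct\epsilon_t\}+\frac{B^2\sigma^2}{C^2h^2\,t\epsilon_t^2}\to0 .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:agree} (Agreement of actions and convergence of $\kappa_t$)}
\label{app:agree}

\begin{proof}
\textbf{Step 1: The actions.} Since $\phi$ and $\zeta_t$ are bounded, there is a constant $c$ with
\begin{equation}
\label{eq:lip}
|\widehat\Delta_t(\bx_t)-\Delta_t(\bx_t)|\le c\,\delta_{t-1}.
\end{equation}
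Thus $\widehat\Delta_t(\bx_t)$ and $\Delta_t(\bx_t)$ both lie within $\eta_t:=c\,\delta_{t-1}+|\gamma||\zeta_t-\zeta_\infty|$ of $\Delta_\infty(\bx_t)$, and $\eta_t\pto0$ by Lemma~\ref{lem:moment}. If $|\Delta_\infty(\bx_t)|>\eta_t$, the three numbers have the same sign. In that case $\pi_t(\bx_t)=\pi_\infty(\bx_t)$, and $\widehat\pi_t(\bx_t)$ differs from this value by $|\epsilon_t-\epsilon_\infty|/2$. As $U_t$ is uniform and independent of $(\cH_{t-1},\bx_t)$, for every $h>0$ we obtain
\[
m_t\le\Pr\{|\Delta_\infty(\bx)|\le h\}+\Pr(\eta_t>h)+|\epsilon_t-\epsilon_\infty|/2 .
\]
Let $t\to\infty$ and then $h\downarrow0$. Assumption~\ref{ass:reg}(a) gives $m_t\to0$.

\medskip\noindent
\textbf{Step 2: The interference action.} The sum $\bar\kappa_t=\sum_{s<t}w_{ts}\bar a_s$ has independent terms, and $\bar a_s=a_s^\ast$ when $\epsilon_\infty=0$. By Assumption~\ref{ass:stable}, its variance tends to zero, and
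\[
\E\bar\kappa_t=(1-\epsilon_\infty)\sum_{s<t}w_{ts}\E a_s^\ast+\frac{\epsilon_\infty}2\sum_{s<t}w_{ts}\to\kappa_\infty .
\]
Since $a_s=\tilde a_s$ for $s\notin\cF$, for every $n<t$ we have
\[
\E|\kappa_t-\bar\kappa_t|\le\sum_{s\le n}|w_{ts}|+L\sup_{s>n}m_s+\E\sum_{s\in\cF_{t-1}}|w_{ts}| .
\]
As $t\to\infty$, the first term vanishes by Assumption~\ref{ass:stable}, and the last by Assumption~\ref{ass:reg}(b) and bounded convergence. The middle term then vanishes as $n\to\infty$. (This is the usual Toeplitz argument, which XWC also use.) Hence $\kappa_t\pto\kappa_\infty$. Since $|\kappa_t|\le L$, the convergence holds in mean square, and $|\kappa_\infty|\le L$.
\end{proof}

\subsection{Theorem~\ref{thm:main} (Asymptotic normality)}
\label{app:main}

\begin{proof}
\textbf{Step 1: The two experiments are close.} We have $\Pr(a_s\ne a_s^\circ)\le m_s+\Pr(s\in\cF)$, and $\E|\cF_t|/t\to0$ by bounded convergence. Proposition~\ref{prop:agree} therefore gives
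\[
\rho_t:=\frac1t\sum_{s\le t}\Big\{\E(\kappa_s-\kappa_\infty)^2+4B^2\Pr(a_s\ne a_s^\circ)\Big\}\to0 .
\]
If $a_s=a_s^\circ$, then $\|\bz_s-\bz_s^\circ\|=|\kappa_s-\kappa_\infty|$ and $\bu_s-\bu_s^\circ=(\bz_s-\bz_s^\circ)e_s$. Otherwise we use only $\|\bz_s\|,\|\bz_s^\circ\|\le B$. Conditioning on $(\cH_{s-1},\bx_s,U_s)$, we obtain
\begin{equation}
\label{eq:close}
\frac1t\sum_{s\le t}\E\|\bz_s-\bz_s^\circ\|^2\le\rho_t,\qquad \frac1t\sum_{s\le t}\E\|\bu_s-\bu_s^\circ\|^2\le\sigma^2\rho_t .
\end{equation}

\medskip\noindent
\textbf{Step 2: The two matrices.} For any vectors $\bv$ and $\bv'$,
\begin{equation}
\label{eq:outer}
\|\bv\bv^\top-\bv'\bv'^\top\|\le\|\bv-\bv'\|\,(\|\bv\|+\|\bv'\|).
\end{equation}
By \eqref{eq:close} and the Cauchy--Schwarz inequality,
\[
\frac1t\sum_{s\le t}\E\|\bz_s\bz_s^\top-\bz_s^\circ\bz_s^{\circ\top}\|\le2B\sqrt{\rho_t},\qquad
\frac1t\sum_{s\le t}\E\|\bu_s\bu_s^\top-\bu_s^\circ\bu_s^{\circ\top}\|\le2B\sigma^2\sqrt{\rho_t}.
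\]
The i.i.d.\ law of large numbers now gives $V_t/t\pto G$ and $t^{-1}\sum_{s\le t}\bu_s\bu_s^\top\pto\Omega$. By clipping, $\lambda_{\min}(G)\ge C\epsilon_\infty$, so $G$ is invertible if $\epsilon_\infty>0$.

\medskip\noindent
\textbf{Step 3: Normality.} By \eqref{eq:orth} and \eqref{eq:close}, $\E\|t^{-1/2}\sum_{s\le t}(\bu_s-\bu_s^\circ)\|^2\le\sigma^2\rho_t\to0$. Thus, with probability tending to one, $V_t$ is invertible and
\[
\sqrt t\,(\widehat\bth_t-\bth)=\Big(\frac{V_t}t\Big)^{-1}\Big(\frac1{\sqrt t}\sum_{s\le t}\bu_s^\circ+o_p(1)\Big).
\]
The $\bu_s^\circ$ are i.i.d.\ with mean zero and covariance $\Omega$. The classical central limit theorem and Slutsky's theorem give the representation and the normal limit.

\medskip\noindent
\textbf{Step 4: The residuals.} We have $\|\bz_s\widehat e_s-\bu_s\|\le B^2\delta_t$ and $\E\|\bu_s\|\le B\sigma$. By \eqref{eq:outer} and Lemma~\ref{lem:moment},
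\begin{equation}
\label{eq:resid}
\Big\|\frac1t\sum_{s\le t}\big(\bz_s\bz_s^\top\widehat e_s^{\,2}-\bu_s\bu_s^\top\big)\Big\|\le B^2\delta_t\Big(B^2\delta_t+\frac2t\sum_{s\le t}\|\bu_s\|\Big)\pto0 .
\end{equation}
Together with Step~2, this proves $\widehat S_t\pto S$.
\end{proof}

\subsection{Theorems~\ref{thm:regret} and~\ref{thm:regretN} (Regret bounds)}

\begin{proof}
\textbf{Step 1: Reduction to estimation error.} We use the standard margin argument for plug-in rules \citep{audibert,chen}. If $a_t\ne a_t^\ast$, one of three events occurs:
\begin{itemize}
\item $t\in\cF$, which has conditional probability $f_t:=\Pr(t\in\cF\mid\cH_{t-1})$;
\item $\tilde a_t\ne\I\{\widehat\Delta_t(\bx_t)\ge0\}$, which has conditional probability $\epsilon_t/2$;
\item $\I\{\widehat\Delta_t(\bx_t)\ge0\}\ne a_t^\ast$, which forces $|\Delta_t(\bx_t)|\le c\,\delta_{t-1}$ by \eqref{eq:lip}.
\end{itemize}
Here \eqref{eq:lip} applies because Assumption~\ref{ass:margin} bounds $\zeta_t$. That assumption also bounds $\Delta_t$ and $\Delta_{t,T}$, and $\bx_t$ is independent of $\cH_{t-1}$. So for $j=1,2$, the $t$-th term of $R_j(T)$ is at most a constant times $f_t+\epsilon_t+\min(1,\delta_{t-1}^{\,j})$.

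Next, $\E[e^{-\I\{t\in\cF\}}\mid\cH_{t-1}]=1-(1-e^{-1})f_t\le e^{-f_t/2}$. Iterating gives $\E\exp(\frac12\sum_{t\le T}f_t-|\cF_T|)\le1$, and hence $\sum_{t\le T}f_t\le2|\cF_T|+\mathcal O_p(1)$. Put $Q_T=\sum_{t=0}^{T-1}\min(1,\delta_t^2)$. Using the Cauchy--Schwarz inequality for $j=1$, we conclude that
\begin{equation}
\label{eq:reduce}
R_1(T)=\mathcal O_p\Big(\sum_{t\le T}\epsilon_t+\sqrt{TQ_T}+|\cF_T|\Big),\qquad R_2(T)=\mathcal O_p\Big(\sum_{t\le T}\epsilon_t+Q_T+|\cF_T|\Big).
\end{equation}

\medskip\noindent
\textbf{Step 2: With inference.} Let $\lambda=\lambda_{\min}(G)/2$, and let $(k,n)$ be either $(\lceil T^{1/2}\rceil,\lceil T^{3/4}\rceil)$ or $(\lceil T^{3/4}\rceil,T)$. By Theorem~\ref{thm:main}, the event $E_k=\{\lambda_{\min}(V_k)\ge\lambda k\}$ has probability tending to one. Since $V_t\succeq V_k$ for $t\ge k$, Equation~\eqref{eq:moment} gives
\[
\E\Big[\I(E_k)\sum_{t=k}^n\delta_t^2\Big]\le\frac{B^2\sigma^2n^2}{\lambda^2k^2}=\mathcal O(\sqrt T).
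\]
The indices $t<\lceil T^{1/2}\rceil$ contribute at most $\lceil T^{1/2}\rceil$ to $Q_T$. Hence $Q_T=\mathcal O_p(\sqrt T)$. Because $t\epsilon_t^2\to\infty$, we have $\sqrt T=o(\sum_{t\le T}\epsilon_t)$, and \eqref{eq:reduce} proves Theorem~\ref{thm:regret}.

\medskip\noindent
\textbf{Step 3: Without inference.} Almost surely clipping fails only finitely often, so those indices contribute $\mathcal O_p(1)$ to $Q_T$. By \eqref{eq:moment} with $b=Ct\epsilon_t$, the remaining contribution has expectation $\mathcal O(A_T)$. As $A_T\ge1$, we get $Q_T=\mathcal O_p(A_T)$, and \eqref{eq:reduce} gives the bounds of Theorem~\ref{thm:regretN}. Finally, if $\epsilon_T/\epsilon_t$ is bounded over $t\le T$, then
\[
A_T\le\sum_{t\le T}(t\epsilon_t^2)^{-3/4}=\mathcal O(T^{1/4}\epsilon_T^{-3/2}),\qquad
\sqrt{TA_T}=\mathcal O\big(T^{3/4}\epsilon_T^{-1/2}(T\epsilon_T^2)^{-1/8}\big).\qedhere
\]
\end{proof}

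\section{An Example with Ties}
\label{app:ties}

This example is not used in the proofs above. It shows that Assumption~\ref{ass:reg}(a) cannot be removed. Let $d_1=1$, and let $\phi(\bx)=\pm1$ with equal probabilities. Take $\bth=\bm0$, standard normal noise, $\epsilon_t\equiv1/2$ and $\cF=\emptyset$. Let $\kappa_t$ be the average of the last $\lfloor t/2\rfloor$ actions. Then $a_t^\ast\equiv1$ and
\[
\zeta_t=\sum_{s=t+1}^{2t}\frac1{\lfloor s/2\rfloor}\to2\log2,\qquad \kappa_\infty=\frac34,\qquad G=\Omega=\operatorname{diag}\Big(\frac14,\frac34,\frac9{16}\Big).
\]
Since $a_t\ge\I\{U_t\le1/4\}$, we have $\liminf\kappa_t\ge1/4$ almost surely. Each action has conditional probability at least $1/4$, so $\E(\bz_t\bz_t^\top\mid\cH_{t-1})\succeq\frac14\operatorname{diag}(1,1,2\kappa_t^2)$. The strong law for bounded martingale differences gives $\liminf\lambda_{\min}(V_t/t)\ge1/32$. Thus every hypothesis of Theorem~\ref{thm:main} holds except Assumption~\ref{ass:reg}(a). (With $\gamma=1$ instead, they all hold.)

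Suppose that $\sqrt t\,\widehat\bth_t\stackrel{D}{\to}\mathcal N_3(\bm0,G^{-1})$ and $\widehat S_t\pto G^{-1}$. By the first limit, $\sqrt t\,\widehat\Delta_t(\bx_t)$ converges to a nondegenerate centered normal law. Hence $\Pr\{\widehat\Delta_t(\bx_t)\ge0\}\to1/2$, and $\E a_t\to1/2$.

On the other hand, $t^{-1}\sum_{s\le t}\bz_s\bz_s^\top(e_s^2-1)\to0$ in mean square, by orthogonality. With \eqref{eq:resid} and clipping, this gives $\widehat S_t-(V_t/t)^{-1}\pto0$. The second limit therefore forces $V_t/t\pto G$. Its second diagonal entry says that $t^{-1}\sum_{s\le t}a_s\pto3/4$, which contradicts $\E a_t\to1/2$.

\end{document}
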